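\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp bounds on product and multiplier processes\\ under finitely many subgaussian moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's bounds on multiplier and product processes involve moments of every order. We determine what remains of them, for linear functionals indexed by an arbitrary set $T\subset\R^n$, when the marginals of a random vector $X$ are subgaussian only up to a level $p\leq n$.

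Let the multiplier $\xi$ have $L_q$ norm one, allow it to depend on $X$, and assume that $1/p+1/q\leq 1/2-\eta$. Up to constants depending on $\eta$, the largest possible ratio between $\E\sup_{t\in T}|\sum_{i\leq N}(\xi_i\inr{X_i,t}-\E\xi\inr{X,t})|$ and the gaussian mean width of $T$ is
$$
\sqrt N+N^{1/p+1/q}\sqrt{\frac{n}{p\log(en/p)}}.
$$
If $|X|\lesssim\sqrt n$, the factor $N^{1/p}$ disappears. In that case, for fixed $p>2$, the normalized sum of $n/\log n$ centred copies of $X$ is dominated in expectation by a gaussian vector in every norm, and this sample size is optimal. For $|X|\lesssim \sqrt n$ and $p>4$ we also find the worst-case order of the quadratic process.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$, let $\xi$ be a random variable that may depend on $X$, and let $(X_i,\xi_i)_{i=1}^N$ be independent copies of $(X,\xi)$. For bounded sets $T,T'\subset\R^n$ put
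\begin{align*}
\mathcal M_N(T)&=\sup_{t\in T}\Big|\sum_{i=1}^N\big(\xi_i\inr{X_i,t}-\E\xi\inr{X,t}\big)\Big|,\\
\mathcal P_N(T,T')&=\sup_{t\in T,\,t'\in T'}\Big|\sum_{i=1}^N\big(\inr{X_i,t}\inr{X_i,t'}-\E\inr{X,t}\inr{X,t'}\big)\Big|.
\end{align*}
These are the suprema of the multiplier process and of the product process. In linear regression, the first measures the effect of the noise and the second the distortion caused by the design.

Denote by $|\cdot|$ the Euclidean norm and by $G$ the standard gaussian vector, and set
$$
\|x\|_T=\sup_{t\in T}|\inr{x,t}|,\qquad \ell_*(T)=\E\|G\|_T,\qquad d_2(T)=\sup_{t\in T}|t|.
$$
If $X$ is subgaussian and $q>2$, the results of Mendelson \cite{Men} give, with high probability,
\begin{equation}\label{eq:subgaussian}
\mathcal M_N(T)\lesssim_q\sqrt N\|\xi\|_{L_q}\ell_*(T),\qquad
\mathcal P_N(T,T)\lesssim\sqrt N d_2(T)\ell_*(T)+\ell_*^2(T).
\end{equation}
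The aim of this article is to find out how much of the subgaussian hypothesis these estimates need.

\subsection{Subgaussian behaviour up to a level}

The complexity parameter $\tilde\Lambda$ of \cite{Men} is built from the norms
$$
\|Z\|_{(p)}=\sup_{1\leq r\leq p}\frac{\|Z\|_{L_r}}{\sqrt r}.
$$
It is a chaining functional in which the $s$-th link is measured in $\|\cdot\|_{(p)}$ with $p\sim2^s$. Each link therefore uses finitely many moments, but a whole chain uses all of them. We shall assume that only the first $p$ are available.

\begin{Definition}
A random vector $X$ is subgaussian up to level $p$ with constant $L$ if $\|\inr{X,t}\|_{(p)}\leq L|t|$ for every $t\in\R^n$. When no constant is mentioned, $L=1$.
\end{Definition}

In \cite{Men-weak}, Mendelson conjectured that $p\sim n$ suffices for the multiplier bound on every set. He also asked how small $p$ can be, and proved that $p\sim\log n$ is enough when $\|\cdot\|_T$ is essentially invariant under permutations and changes of sign. For worst-case estimates in the supremum norm, see \cite{Chang}. Here $T$ is arbitrary.

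The answer involves the following quantity. For $R>0$ let
\begin{equation}\label{eq:kappa}
m=\max\{1,R^2/p\},\qquad \kappa_p(R)=\sqrt{\frac{m}{\log(em)}}.
\end{equation}
For $p\leq n$ we abbreviate
$$
\kappa_{n,p}=\kappa_p(\sqrt n)=\sqrt{\frac{n}{p\log(en/p)}}.
$$
Its first appearance is in the implication
\begin{equation}\label{eq:psi2}
\|Z\|_{(p)}\leq1\ \text{ and }\ |Z|\leq R\quad\Longrightarrow\quad\|Z\|_{\psi_2}\sim\sup_{r\geq1}\frac{\|Z\|_{L_r}}{\sqrt r}\lesssim\kappa_p(R).
\end{equation}
Indeed, if $r\geq p$ and $y=p/r$, then $\|Z\|_{L_r}^2/r\leq(pm)^{1-y}p^y/r=y\,m^{1-y}\lesssim m/\log(em)$.

To describe what is known, suppose that $X$ is centred, isotropic (that is, $\E X\otimes X=I$) and subgaussian up to level $p>2$. Suppose also that $|X|\leq\sqrt n$ and $\xi=1$.
\begin{itemize}
\item By \eqref{eq:psi2} and the Majorizing Measures Theorem, $\tilde\Lambda\lesssim\kappa_{n,p}\ell_*(T)$. This gives the bound $\sqrt N\kappa_{n,p}\ell_*(T)$ on $\mathcal M_N(T)$.
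\item Let $\Gamma$ be the matrix with rows $X_i$. Symmetrization and gaussian comparison show that $\E\mathcal M_N(T)\lesssim\E\|\Gamma\|\,\ell_*(T)$. By Tikhomirov's theorem \cite{Tik}, this is at most of order $(\sqrt N+\sqrt n)\ell_*(T)$.
\item Central limit theorems in the Wasserstein distance (see \cite{Bonis}, and \cite{FSWW} for recent work) compare $N^{-1/2}\sum X_i$ with $G$ in every norm. Their error is $n/\sqrt N$, which is trivial for $N\leq n$.
\end{itemize}
Unless $p\sim n$, none of these yields \eqref{eq:subgaussian} when $N\ll n$. We show that the true worst-case factor is $\sqrt N+\kappa_{n,p}$.

\subsection{The main results}

\begin{Theorem}\label{thm:multi}
For every $0<\eta<1/2$ there is a constant $c(\eta)$ with the following property. Let $2<p<\infty$ and $2<q\leq\infty$ satisfy $1/p+1/q\leq1/2-\eta$, and let $p\leq\rho\leq\infty$. Assume that $X$ is subgaussian up to level $p$ and that $\||X|\|_{L_\rho}\leq R$. Then for every $\xi\in L_q$, every $N$ and every bounded $T\subset\R^n$,
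$$
\E\mathcal M_N(T)\leq c(\eta)\Big(\sqrt N+N^{1/q+1/\rho}\kappa_p(R)\Big)\|\xi\|_{L_q}\ell_*(T).
$$
\end{Theorem}

With $R\sim\sqrt n$, this is optimal for all values of the other parameters.

\begin{Theorem}\label{thm:multi-lower}
There is an absolute constant $c>0$ with the following property. Let $2\leq p\leq n$, $2\leq q\leq\infty$, $p\leq\rho\leq\infty$ and $N\geq1$. There are a symmetric isotropic vector $X\in\R^n$, a multiplier with $\|\xi\|_{L_q}=1$ and a nonempty set $T\subset S^{n-1}$ such that $X$ is subgaussian up to level $p$ with constant $2$, $\||X|\|_{L_\rho}\leq2\sqrt n$, and
$$
\E\mathcal M_N(T)\geq c\big(\sqrt N+N^{1/q+1/\rho}\kappa_{n,p}\big)\ell_*(T).
$$
\end{Theorem}

For $\rho=p\leq n$ the assumption on $|X|$ holds automatically with $R\sim\sqrt n$. To see this, take $G$ independent of $X$ and let $g$ be a standard gaussian variable. Then
$$
\|g\|_{L_p}\||X|\|_{L_p}=\|\inr{X,G}\|_{L_p}\leq\sqrt p\,\||G|\|_{L_p}\lesssim\sqrt{pn}.
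$$

\begin{Corollary}\label{cor:main}
Let $p\leq n$ and $1/p+1/q\leq1/2-\eta$. Let $K$ be the least constant for which $\E\mathcal M_N(T)\leq K\sqrt N\|\xi\|_{L_q}\ell_*(T)$ for all $T$, all $\xi$, and all isotropic $X\in\R^n$ that are subgaussian up to level $p$ with constant $2$. Then
$$
K\sim_\eta1+N^{1/p+1/q-1/2}\kappa_{n,p}.
$$
If one also requires $|X|\leq2\sqrt n$, then $K\sim_\eta 1+N^{1/q-1/2}\kappa_{n,p}$.
\end{Corollary}

Thus the multiplier bound holds in expectation on every set exactly when $p\log(en/p)\gtrsim n/N^{1-2/p-2/q}$. This includes the case $p\sim n$ considered in \cite{Men-weak}. For a bounded multiplier and $|X|\lesssim\sqrt n$, the condition reads
$$
N\cdot p\log(en/p)\gtrsim n.
$$
The extremal vector is a vector of roughly $p$-wise independent signs that carries only $O(p\log(en/p))$ bits of entropy. So the threshold is reached when the whole sample carries about $n$ bits. For fixed $p>2$ it is $N\sim n/\log n$, which is less than the dimension.

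\vskip0.3cm
For the product process, the missing moments do not affect the term of order $\sqrt N$ at all.

\begin{Theorem}\label{thm:product}
Let $0<\eta<1$ and $4+\eta\leq p<\infty$.

\noindent{\rm(1)} If $X$ is subgaussian up to level $p$ and $|X|\leq R$ almost surely, then for all $N$ and all bounded $T,T'$,
\begin{align*}
\E\mathcal P_N(T,T')\lesssim_\eta{}&\sqrt N\big(d_2(T)\ell_*(T')+d_2(T')\ell_*(T)\big)\\
&+\min\big\{\kappa_p^2(R)\ell_*(T)\ell_*(T'),\ R^2d_2(T)d_2(T')\big\}.
\end{align*}
{\rm(2)} If $p\leq n$, there is an isotropic $X\in\{-1,1\}^n$, subgaussian up to level $p$, with the following property. For every integer $2\leq D\leq n$ there is a set $T$ with $d_2(T)=1$ and $\ell_*(T)\sim\sqrt D$ such that, for every $N$,
$$
\E\sup_{t\in T}\Big|\sum_{i=1}^N\big(\inr{X_i,t}^2-|t|^2\big)\Big|\gtrsim\sqrt{ND}+\min\{\kappa_{n,p}^2D,\ n\}.
$$
\end{Theorem}

For comparison, take $X$ centred and isotropic, $R=\sqrt n$, $T=T'$ and $d_2(T)=1$. The argument through $\tilde\Lambda$ gives $\sqrt N\kappa_{n,p}\ell_*(T)+\kappa_{n,p}^2\ell_*^2(T)$, and \cite{Tik} gives $\sqrt{Nn}+n$. Part (1) improves on both.

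Choosing $D\sim n/\kappa_{n,p}^2$ in part (2), we see that for $|X|\leq \sqrt n$ the best constant in the second inequality of \eqref{eq:subgaussian}, taken in expectation, is of order
$$
1+\min\big\{\kappa_{n,p}^2,\ \kappa_{n,p}\sqrt{n/N}\big\}.
$$
For fixed $p>4$ the threshold for the quadratic process is therefore $N\sim n^2/\log n$.

Our estimates concern expectations, and we do not pursue optimal tails. Two further examples, given at the end of the article, mark the limits of Theorem \ref{thm:multi}. It is false for $p=2$. And for general classes of functions with the same bounds on the increments, the factor $\sqrt N\kappa_p(R)$ that comes from \cite{Men} cannot be improved.

\vskip0.3cm
The main case of Theorem \ref{thm:multi} is that of a symmetric vector with $|X|^2\leq pN\log N$ and $\xi=1$. There we use chaining only while $2^s\leq pN^{1-2\delta}$, for a small $\delta>0$. The estimates needed for these links are in Section \ref{sec:pre}. The rest of the chain is treated at once, by gaussian smoothing, in Section \ref{sec:smooth}; this is the principal new step. Section \ref{sec:main} contains the proofs of the theorems.

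We write $a\lesssim b$ if $a\leq cb$ for an absolute constant $c$, and $a\sim b$ if also $b\lesssim a$. A subscript lists the parameters on which $c$ may depend. Inside a proof, constants may depend on the same parameters as in the statement being proved. We denote by $(x_i^*)$ the non-increasing rearrangement of $(|x_i|)$, by $P_J$ the projection onto the coordinates in $J$, and by $(\eps_i)$ independent random signs that are independent of everything else. By approximation, we may take the indexing sets in the upper bounds to be finite and different from $\{0\}$.

\section{Preliminary estimates}\label{sec:pre}

We shall use the Majorizing Measures Theorem in the following form.

\begin{Lemma}\label{lem:chain}
For a finite $T\subset\R^n$ there are maps $\pi_s:T\to T\cup\{0\}$, $s\geq0$, such that $\pi_s$ takes at most $2^{2^s}$ values and is the identity for large $s$. With $\pi_{-1}=0$ and $\Delta_s=\pi_s-\pi_{s-1}$, every $t\in T$ satisfies
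$$
|t-\pi_st|\lesssim2^{-s/2}\ell_*(T),\qquad\sum_{s\geq0}2^{s/2}|\Delta_st|\lesssim\ell_*(T),\qquad\sum_{s\geq0}|\Delta_st|\lesssim d_2(T).
$$
\end{Lemma}

\begin{proof}
The Majorizing Measures Theorem \cite{Tal-book} provides maps with ranges of this size for which $\sup_t\sum_s2^{s/2}|t-\pi_st|\lesssim\ell_*(T)$. Let $s_*\geq0$ be minimal with $2^{s_*/2}d_2(T)\geq\ell_*(T)$. Since $d_2(T)\lesssim\ell_*(T)$, we have $2^{s_*/2}d_2(T)\sim\ell_*(T)$. Replacing $\pi_s$ by $0$ for $s<s_*$ gives the three estimates.
\end{proof}

Note that $(\pi_0t,\dots,\pi_st)$ takes at most $2^{2^{s+1}}$ values as $t$ ranges over $T$.

\begin{Lemma}\label{lem:taylor}
Let $Z$ be symmetric with $\|Z\|_{(p)}\leq\sigma$. Then $\sum_{0\leq k\leq p}\E Z^k/k!\leq e^{2\sigma^2}$. If also $|Z|\leq y$ for some $y\geq p$, then $\sum_{k>p}\E Z^k/k!\leq e^y(\sigma^2/p)^{p/2}$.
\end{Lemma}

\begin{proof}
The odd moments vanish, and for $2j\leq p$ we have $\E Z^{2j}/(2j)!\leq(2j\sigma^2)^j/(j!\,j^j)$. For $k>p$, use $|Z|^k\leq(|Z|/p)^py^k$.
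\end{proof}

Next we bound the submatrices of the matrix $\Gamma$ with rows $X_1,\dots,X_N$. The lemma is a variant of the estimates of Tikhomirov \cite{Tik}; for $p>4$, Abdalla and Zhivotovskiy \cite{AZ} gave dimension-free versions. The two main ideas, colouring the sample and sparsifying the test vector, are Tikhomirov's. We include a proof because we need every $k$ and every moment above $2$, with no dependence on $n$.

\begin{Lemma}\label{lem:sparse}
Let $\nu>2$ and $1/\nu<\gamma<1/2$. Assume that $X$ is subgaussian up to level $\nu$ and that $|X|\leq R$. Put
$$
b_k=\sqrt k\,(N/k)^\gamma,\qquad A=1+\max_{I\neq\emptyset}\frac{\|P_I\Gamma\|}{R+b_{|I|}}.
$$
Then $\E A^4\lesssim_{\nu,\gamma}1$.
\end{Lemma}

\begin{proof}
Since $A\leq1+\sqrt N$, it suffices to show that $A\lesssim1$ with probability at least $1-N^{-2}$.

\emph{The event.} Fix an integer $D\geq4/(\gamma\nu-1)$, and for $1\leq a\leq N$ let $u_a=\sqrt\nu\,(3eN/a)^\gamma$. At most $\binom{2N+a-1}{a}\leq(3eN/a)^a$ vectors $y\in\R^N$ are sums of $a$ vectors of the form $\pm e_i$, repetitions allowed. Consider the event that, for every $a$ and every such $y$,
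\begin{equation}\label{eq:event}
\big|\{j\notin\operatorname{supp}y:\ |\inr{X_j,\Gamma^*y}|>u_a|\Gamma^*y|\}\big|<Da.
\end{equation}
Condition on the $X_i$ with $i\in\operatorname{supp}y$. Markov's inequality shows that \eqref{eq:event} fails for a given $y$ with probability at most $\binom N{Da}(3eN/a)^{-\gamma\nu Da}\leq(3eN/a)^{-4a}$. The total probability of failure is at most $\sum_a(3eN/a)^{-3a}\leq N^{-2}$. We work on this event.

\emph{Colouring.} Join $i\neq j$ if $|\inr{X_i,X_j}|>u_1R$. By \eqref{eq:event} with $a=1$, all degrees are less than $D$, so the graph has a proper colouring with $D$ colours. It is therefore enough to bound $M=\|P_I\Gamma\|$ for a monochromatic set $I$. Let $k=|I|$, and assume, as we may, that $M\geq R$.

Let $H$ be the Gram matrix of $(X_i)_{i\in I}$ with its diagonal replaced by zero. Then $\|H\|\leq M^2$. The $\ell$-th largest absolute value in a column of $H$ is $\lesssim R(N/\ell)^\gamma$. For $\ell<D$ this follows from the colouring, and for $\ell\geq D$ from \eqref{eq:event} with $y=\lfloor\ell/D\rfloor e_i$. Hence
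\begin{equation}\label{eq:column}
|P_JHe_i|\lesssim Rb_{|J|}\qquad(J\subset I,\ i\in I).
\end{equation}

\emph{Sparsification.} Let $J\subset I$ have $\ell$ elements, let $y$ be supported in $J$ with $|y|\leq2$, and let $0<\theta\leq1$. We claim that there is $J'\subset J$ with
\begin{equation}\label{eq:claim}
|J\setminus J'|\leq\theta\ell\quad\text{and}\quad|P_{J'}Hy|\lesssim\theta^{-1}Mb_\ell.
\end{equation}
Put $a=\lfloor\theta\ell/(D+1)\rfloor$. If $a=0$, then $\|y\|_1\lesssim\theta^{-1/2}$, and \eqref{eq:column} gives the claim with $J'=J$.

If $a\geq1$ and $y\neq0$, we use Maurey's empirical method. Let $\tilde y$ be the average of $a$ independent vectors, each equal to $\|y\|_1\operatorname{sign}(y_i)e_i$ with probability $|y_i|/\|y\|_1$. For any matrix $B$,
$$
\E|B(\tilde y-y)|^2\leq a^{-1}\|y\|_1^2\max_i|Be_i|^2\lesssim\theta^{-1}\max_i|Be_i|^2.
$$
Thus some realization satisfies both $|P_JH(\tilde y-y)|\lesssim\theta^{-1/2}Rb_\ell$ and $|\Gamma^*\tilde y|\lesssim\theta^{-1/2}M$. Remove from $J$ the support of $\tilde y$ and the exceptional indices that \eqref{eq:event} assigns to it. This removes at most $(D+1)a\leq\theta\ell$ indices. For each remaining $j$,
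$$
|(H\tilde y)_j|=|\inr{X_j,\Gamma^*\tilde y}|\lesssim u_a\theta^{-1/2}M.
$$
Since $\sqrt\ell\,u_a\lesssim\theta^{-1/2}b_\ell$, the claim follows.

\emph{Summation.} Let $x$ be a unit vector supported in $I$ with $|\Gamma^*x|=M$. For $0\leq j\leq\lceil\log_2k\rceil$, let $x^j$ be the restriction of $x$ to its $\ell_j=\min\{2^j,k\}$ largest coordinates in absolute value. Because $H$ has zero diagonal,
$$
\inr{Hx,x}=\sum_{j\geq1}\inr{H(x^j+x^{j-1}),x^j-x^{j-1}}.
$$
Apply \eqref{eq:claim} to $y=x^j+x^{j-1}$ with $\theta_j=c_0(\ell_j/k)^{(1-2\gamma)/4}$. Since $\|x^j-x^{j-1}\|_\infty\leq\sqrt{2/\ell_j}$, the $j$-th term is at most $c\,\theta_j^{-1}Mb_{\ell_j}+2M^2\sqrt{2\theta_j}$. Also $b_{\ell_j}=b_k(\ell_j/k)^{(1-2\gamma)/2}$, so both series are geometric. For small enough $c_0$,
$$
M^2\leq R^2+\inr{Hx,x}\leq R^2+c'Mb_k+M^2/2,
$$
and hence $M\lesssim R+b_k$.
\end{proof}

The main case of Theorem \ref{thm:multi} is the following one.

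\begin{Assumption}\label{ass}
Let $0<\eta<1/2$, $\delta=\eta/20$ and $1/p\leq1/2-\eta$, and let $N\geq N_0(\eta)$ for a sufficiently large $N_0(\eta)$. The vector $Y$ is symmetric and subgaussian up to level $p$, and $|Y|^2\leq pN\log N$. The vectors $Y_1,\dots,Y_N$ are independent copies of $Y$, and $S=\sum_{i\leq N}Y_i$.
\end{Assumption}

Under this assumption, the marginals of $S$ behave in a subgaussian way far beyond level $p$.

\begin{Lemma}\label{lem:marginal}
Under Assumption \ref{ass} there is a random variable $A\geq1$, with $\E A^4\lesssim_\eta1$, that has the following property. For every $t\in S^{n-1}$ and $r\geq1$, with probability at least $1-3e^{-r}$,
$$
|\inr{S,t}|\lesssim_\eta
\begin{cases}A\sqrt{Nr}&\text{if }r\leq pN^{1-\delta},\\ N\sqrt r&\text{otherwise.}\end{cases}
$$
\end{Lemma}

\begin{proof}
Let $Z=\inr{Y,t}$ and $Z_i=\inr{Y_i,t}$. By \eqref{eq:psi2}, $\|Z\|_{\psi_2}\lesssim\sqrt N$, which gives the second bound.

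For the first, take $A$ from Lemma \ref{lem:sparse}, applied to $Y$ with $\nu=2+\eta$. The matrix with rows $Y_i$ then satisfies $\|\Gamma\|\leq2A\sqrt{pN\log N}$. Put $\lambda=\sqrt{r/N}$ and $\omega=\lambda^2/p\leq N^{-\delta}$, and let $\bar Z=Z\one_{\{\lambda|Z|\leq p\}}$. Lemma \ref{lem:taylor} with $y=p$ gives
$$
\E e^{\lambda\bar Z}\leq e^{2\lambda^2}+(e^2\omega)^{p/2}\leq e^{2\lambda^2}+e^2\omega\leq e^{6\lambda^2}.
$$
Therefore $|\sum_i\bar Z_i|\leq7\sqrt{Nr}$ with probability at least $1-2e^{-r}$.

Let $I=\{i:\lambda|Z_i|>p\}$. By Markov's inequality, each index belongs to $I$ with probability at most $\omega^{p/2}$. Set $k=\lceil2r/(\delta\eta p\log N)\rceil$, so that $N/k\leq\omega^{-1}\log N$. Since $p/2-1\geq\eta p$,
$$
\Pr(|I|\geq k)\leq\big(e\,\omega^{p/2-1}\log N\big)^k\leq N^{-\delta\eta pk/2}\leq e^{-r}.
$$
When $|I|\leq k-1$, we have $\sum_{i\in I}|Z_i|\leq\sqrt{k-1}\,\|\Gamma\|\lesssim A\sqrt{Nr}$.
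\end{proof}

\section{Gaussian smoothing}\label{sec:smooth}

Lemma \ref{lem:marginal} does not give the right bound for links beyond level $pN^{1-\delta}$. By that stage, however, the remainder of the chain has a small Euclidean norm, and the next theorem applies to it.

\begin{Theorem}\label{thm:smooth}
Under Assumption \ref{ass}, every bounded $T\subset\R^n$ satisfies
$$
\E\|S\|_T\lesssim_\eta\sqrt N\big(\ell_*(T)+\sqrt p\,N^{1/2-\delta}d_2(T)\big).
$$
\end{Theorem}

The proof adds the normalized summands to $G$ one at a time, in the spirit of Lindeberg's method. At each step we split a smooth version of $\|\cdot\|_T$ into a quadratic polynomial and a remainder. The work lies in showing that the remainder contributes little.

\subsection{Two gaussian estimates}

Let $\mu$ be the law of $G$, and write $\|\cdot\|_2$ for the norm of $L_2(\mu)$. For $f\in L_2(\mu)$, let $f_k$ be its Hermite component of degree $k$. For $0<\tau<1$ put $U_\tau f(x)=\E f(\tau x+\sqrt{1-\tau^2}\,G)$, so that $U_\tau f=\sum_k\tau^kf_k$.

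\begin{Lemma}\label{lem:gauss}
{\rm(a)} Let $u$ be a $C^1$ function with $\E e^{u(G)}=1$. Assume that $|\nabla u|\leq g$, where $g$ is $a$-Lipschitz and $a\leq1/10$. Then $\log\E e^{2u(G)}\leq10\|g\|_2^2+20a^2$.

\noindent{\rm(b)} Let $\nabla\psi$ be $\beta$-Lipschitz, let $0<\lambda\leq1/(2\beta)$, and let $W=x+\sigma G$ with $0<\sigma\leq1$. Then
$$
\left|\frac{\E\nabla\psi(W)e^{\lambda\psi(W)}}{\E e^{\lambda\psi(W)}}-\E\nabla\psi(W)\right|\leq2\lambda\beta\big(\E|\nabla\psi(W)|^2\big)^{1/2}.
$$
\end{Lemma}

\begin{proof}
(a) The Maurey--Pisier inequality \cite{Pisier} states that $\E\Phi(u-\E u)\leq\E\Phi(\frac\pi2\inr{\nabla u(G),G'})$ for convex $\Phi$ and an independent copy $G'$ of $G$. By Jensen's inequality $\E u\leq0$, so
$$
\E e^{2u}\leq\E e^{5g^2}\leq e^{10(\E g)^2}\,\E e^{10(g-\E g)^2}.
$$
Gaussian concentration gives $\E e^{s(g-\E g)}\leq e^{s^2a^2/2}$. Averaging over a gaussian $s$ of variance $20$, the last factor is at most $(1-20a^2)^{-1/2}\leq e^{20a^2}$.

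(b) Let $\mu'$ be the probability measure whose density with respect to $\mu$ is proportional to $e^{\lambda\psi(x+\sigma\,\cdot)}$, and let $w=\nabla\psi(x+\sigma\,\cdot)$. Talagrand's transportation inequality \cite{Tal-T2} and the logarithmic Sobolev inequality \cite{Gross} together give $W_2^2(\mu',\mu)\leq\int|\nabla\log(d\mu'/d\mu)|^2d\mu'$, where $W_2$ is the quadratic Wasserstein distance. Since $w$ is $\beta$-Lipschitz,
$$
W_2(\mu',\mu)\leq\lambda\|w\|_{L_2(\mu')}\leq\lambda\|w\|_2+\lambda\beta W_2(\mu',\mu).
$$
Hence $|\int w\,d\mu'-\int w\,d\mu|\leq\beta W_2(\mu',\mu)\leq2\lambda\beta\|w\|_2$.
\end{proof}

\subsection{Adding one summand}

From now on set
$$
V=\sqrt{\delta/N}\;Y,\qquad\beta=p^{-1/2}N^{-1/2+\delta}.
$$

\begin{Lemma}\label{lem:step}
Under Assumption \ref{ass}, let $\psi$ be orthogonal in $L_2(\mu)$ to all polynomials of degree at most $2$. Assume that $\nabla\psi$ is $\beta$-Lipschitz and that $\|\nabla\psi\|_2\leq1$. Then
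$$
\E\psi(V+G)\lesssim_\eta\sqrt p\,N^{-1/2-\delta}.
$$
\end{Lemma}

We expand the density $h$ of $V+G$ in Hermite polynomials. The norms of its components are given by the moments of the inner product of two copies of $V$, an identity familiar from the low-degree method in statistics \cite{KWB}. When $p$ is much larger than $N$, the norm $\|h\|_2$ may be exponentially large, so a direct use of the Cauchy--Schwarz inequality fails. We therefore pair $h$ with $e^{\lambda\psi}$, so that only the logarithm of the norm of its low-degree part enters.

\begin{proof}
Put
$$
\lambda=\sqrt p\,N^{-1/4},\qquad\tau=N^{-1/20},\qquad\alpha=\frac{p\log N}N,\qquad f=\frac{e^{\lambda\psi}}{\E e^{\lambda\psi(G)}}.
$$
Since $\delta<1/40$ and $N$ is large, both $\beta$ and $\lambda\beta=N^{-3/4+\delta}$ are at most $\tau^3\leq1/20$. Also $|V|^2\leq\delta p\log N$, and so $\beta|V|\leq1$.

\emph{Step 1: passing from $\psi$ to $f$.} The functions $F(x)=\E\psi(x+G)$ and $F_\lambda(x)=\lambda^{-1}\log\E f(x+G)$ vanish at $0$. By Lemma \ref{lem:gauss}(b), $|\nabla F_\lambda(x)-\nabla F(x)|\leq2\lambda\beta(1+\beta|x|)$. Integrating along $[0,V]$ and using Jensen's inequality,
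\begin{equation}\label{eq:step1}
\E\psi(V+G)\leq\lambda^{-1}\log\E f(V+G)+4\lambda\beta\sqrt{p\log N}.
\end{equation}

\emph{Step 2: the Hermite expansion.} The density of $V+G$ with respect to $\mu$ is $h=\E e_V$, where $e_v(x)=\exp(\inr{v,x}-|v|^2/2)$. The components of degree $k$ of $e_v$ and $e_{v'}$ have inner product $\inr{v,v'}^k/k!$. Hence $\|h_k\|_2^2=\E Q^k/k!$, where $Q=\inr{V,V'}$ and $V'$ is an independent copy of $V$.

The variable $Q$ is symmetric and $|Q|\leq\delta p\log N$. Conditioning on $V'$ shows that $\|Q\|_{(p)}\leq\sqrt\alpha$. Apply Lemma \ref{lem:taylor} to $Q/\tau^2$, and then to $Q$ with $y=p+\delta p\log N$:
$$
\Sigma_1:=\sum_{k\leq p}\tau^{-2k}\|h_k\|_2^2\leq e^{2\alpha/\tau^4},\qquad
\Sigma_2:=\sum_{k>p}\|h_k\|_2^2\leq\big(e^2N^{2\delta-1}\log N\big)^{p/2}.
$$
Because $p/2\geq1+2\eta$,
\begin{equation}\label{eq:sigma2}
e^{2p}\Sigma_2\leq N^{-(1-3\delta)p/2}\leq N^{-1-2\delta}.
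\end{equation}
Treating the two ranges of degrees separately,
$$
\E f(V+G)=\sum_k\int f_kh_k\,d\mu\leq\|U_\tau f\|_2\,\Sigma_1^{1/2}+\|f-1\|_2\,\Sigma_2^{1/2}.
$$
The first summand is at least $1$, and therefore
\begin{equation}\label{eq:step2}
\log\E f(V+G)\leq\log\|U_\tau f\|_2+\alpha\tau^{-4}+\|f-1\|_2\,\Sigma_2^{1/2}.
\end{equation}

\emph{Step 3: the norm of $f-1$.} Lemma \ref{lem:gauss}(a), with $u=\log f$ and $g=\lambda|\nabla\psi|$, gives $\|f\|_2^2\leq e^{30\lambda^2}$. Since $\lambda^2=p/\sqrt N$,
\begin{equation}\label{eq:step3}
\|f-1\|_2\leq\big(e^{30\lambda^2}-1\big)^{1/2}\lesssim\lambda e^p.
\end{equation}

\emph{Step 4: the norm of $U_\tau f$.} Now let $u=\log U_\tau f$. Differentiating under the expectation and applying Lemma \ref{lem:gauss}(b),
$$
|\nabla u|\leq g:=\tau\lambda\Big(|U_\tau\nabla\psi|+2\lambda\beta\big(U_\tau|\nabla\psi|^2\big)^{1/2}\Big).
$$
Both $|U_\tau\nabla\psi|$ and $(U_\tau|\nabla\psi|^2)^{1/2}$ are $\beta$-Lipschitz, so $g$ is $2\lambda\beta$-Lipschitz. The coordinates of $\nabla\psi$ have no Hermite components of degree $0$ or $1$. Hence $\|U_\tau\nabla\psi\|_2\leq\tau^2$ and $\|g\|_2\leq3\lambda\tau^3$. By Lemma \ref{lem:gauss}(a),
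\begin{equation}\label{eq:step4}
\log\|U_\tau f\|_2\lesssim\lambda^2\tau^6.
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step4},
$$
\E\psi(V+G)\lesssim\lambda\tau^6+\frac{\alpha}{\lambda\tau^4}+N^{-1/2-\delta}+\lambda\beta\sqrt{p\log N}.
$$
The first two terms equal $\sqrt p\,N^{-11/20}$ and $\sqrt p\,N^{-11/20}\log N$, and the last equals $\sqrt{p\log N}\,N^{-3/4+\delta}$. Each of the four is $\lesssim\sqrt p\,N^{-1/2-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We may assume that $T$ is closed, convex and symmetric, and that $d_2(T)=1$. Consider the Moreau envelope
$$
\phi(x)=\sup_{t\in T}\Big(\inr{x,t}-\frac{|t|^2}{2\beta}\Big).
$$
It is convex and satisfies $\|x\|_T-1/(2\beta)\leq\phi(x)\leq\|x\|_T$. Its gradient at $x$ is the point of $T$ nearest to $\beta x$. So $\nabla\phi$ takes values in $T$, and $0\preceq\nabla^2\phi\preceq\beta I$ almost everywhere.

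Fix $y\in\R^n$. Write $\phi(y+\cdot)=\chi+\psi$, where $\chi$ is the orthogonal projection in $L_2(\mu)$ onto the polynomials of degree at most $2$. The Hessian of $\chi$ is $B=\E\nabla^2\phi(y+G)$. Thus $0\preceq B\preceq\beta I$, and gaussian integration by parts gives
$$
\operatorname{tr}B=\E\inr{\nabla\phi(y+G),G}\leq\ell_*(T).
$$
Since $V$ is centred and $\E V\otimes V\preceq(2/N)I$,
$$
\E\chi(V+G)-\E\chi(G)=\tfrac12\E\inr{BV,V}\leq\ell_*(T)/N.
$$
Next, $-\beta I\preceq\nabla^2\psi\preceq\beta I$. Moreover, $\nabla\psi$ is obtained from $\nabla\phi(y+\cdot)$ by removing the components of degree $0$ and $1$, so $\|\nabla\psi\|_2\leq1$. Lemma \ref{lem:step} applies and yields, for every $y$,
$$
\E\phi(y+V+G)-\E\phi(y+G)\leq\ell_*(T)/N+c\sqrt p\,N^{-1/2-\delta}.
$$
Let $V_i=\sqrt{\delta/N}\,Y_i$. Use the last inequality conditionally on $y=V_1+\dots+V_{i-1}$, and sum over $i$. By Jensen's inequality,
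$$
\sqrt{\delta/N}\;\E\|S\|_T\leq\E\phi\Big(\sum_{i=1}^NV_i+G\Big)+\frac1{2\beta}\leq2\ell_*(T)+c'\sqrt p\,N^{1/2-\delta}.
$$
\end{proof}

\section{Proofs of the main results}\label{sec:main}

\subsection{The multiplier process}

We begin with bounded symmetric vectors and no multiplier.

\begin{Theorem}\label{thm:core}
Let $1/p\leq1/2-\eta$. Assume that $Y$ is symmetric, subgaussian up to level $p$ with constant $L$, and that $|Y|\leq R$. Then for every $N\geq1$ and every bounded $T$,
$$
\E\Big\|\sum_{i=1}^NY_i\Big\|_T\lesssim_\eta L\big(\sqrt N+\kappa_p(R/L)\big)\ell_*(T).
$$
\end{Theorem}

\begin{proof}
By scaling, let $L=1$. The left side is non-decreasing in $N$. If $N$ is replaced by $\lceil c(\eta)(N+\kappa_p^2(R))\rceil$ for a large enough $c(\eta)$, then Assumption \ref{ass} holds. So it suffices to prove $\E\|S\|_T\lesssim\sqrt N\ell_*(T)$ under that assumption.

Take the maps of Lemma \ref{lem:chain}, and let $s_1$ be the largest integer with $2^{s_1}\leq pN^{1-2\delta}$. The set $T_1=\{t-\pi_{s_1}t:t\in T\}$ satisfies
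$$
\ell_*(T_1)\leq2\ell_*(T),\qquad\sqrt p\,N^{1/2-\delta}d_2(T_1)\lesssim\ell_*(T).
$$
Theorem \ref{thm:smooth} gives $\E\|S\|_{T_1}\lesssim\sqrt N\ell_*(T)$.

For $u\geq8$ and $s\leq s_1$, apply Lemma \ref{lem:marginal} with $r=u2^s$ to the direction of each link $\Delta_st$. If $r>pN^{1-\delta}$ then $u>N^\delta$, and so $\sqrt N\leq u^{1/(2\delta)}$. By the union bound, with probability at least $1-ce^{-u/2}$,
$$
|\inr{S,\Delta_st}|\lesssim Au^{1/\delta}\sqrt N\,2^{s/2}|\Delta_st|\qquad\text{for all }t\in T\text{ and }s\leq s_1.
$$
Sum over $s$ and integrate the tail. It follows that $A^{-1}\sup_t|\inr{S,\pi_{s_1}t}|$ has $L_2$ norm $\lesssim\sqrt N\ell_*(T)$. Since $\E A^2\lesssim1$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $\|\xi\|_{L_q}=1$, $\theta=1/q+1/\rho\leq1/2-\eta$ and $\kappa=\kappa_p(R)$, and let $m$ be as in \eqref{eq:kappa}. By symmetrization it suffices to bound $\E\|\sum_i\eps_i\xi_iX_i\|_T$. If $\theta=0$, apply Theorem \ref{thm:core} to $\eps\xi X$.

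If $\theta>0$, let $W=\max\{|\xi|^q,(|X|/R)^\rho\}$, where a term with an infinite exponent is omitted. Then $\E W\leq2$. Put $a_j=2^{-j/\theta}$ and
$$
\Omega_0=\{W\leq2/a_1\},\qquad\Omega_j=\{2/a_j<W\leq2/a_{j+1}\}\quad(j\geq1).
$$
We have $\Pr(\Omega_j)\leq a_j$, and on $\Omega_j$ both $|\xi|\leq4a_j^{-1/q}$ and $|\xi X|\leq4a_j^{-\theta}R$. Enlarging the probability space, choose an event $B_j\supset\Omega_j$ of probability exactly $a_j$, keeping $\eps$ independent of everything else. Let $Y^j$ have the law of $\eps\xi X\one_{\Omega_j}$ conditioned on $B_j$. Then $S^j=\sum_i(\eps\xi X\one_{\Omega_j})_i$ is distributed as a sum of $N_j$ independent copies of $Y^j$, where $N_j$ is an independent binomial variable with parameters $N$ and $a_j$.

Let $t\in S^{n-1}$ and $1\leq r\leq p$, and put $r'=\min\{p,r\log(e/a_j)\}$. The $L_r$ norm of $\inr{X,t}$ conditioned on $B_j$ is at most
$$
a_j^{-1/r'}\sqrt{r'}\leq e\,a_j^{-1/p}\sqrt{r\log(e/a_j)}.
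$$
Hence $Y^j$ is subgaussian up to level $p$ with constant $L_j=c(\eta)a_j^{-(1-\eta)/2}$. With $R_j=4a_j^{-\theta}R$,
$$
L_j\kappa_p(R_j/L_j)\lesssim L_jm^{\eta/4}+a_j^{-\theta}\kappa.
$$
Indeed, the first term suffices if $R_j^2/(pL_j^2)\leq m^{\eta/2}$. Otherwise the logarithm in $\kappa_p(R_j/L_j)$ is $\gtrsim\log(em)$, and the second term suffices.

Apply Theorem \ref{thm:core} conditionally on $N_j$, and use $\Pr(N_j\geq1)\leq\min\{1,Na_j\}$:
$$
\frac{\E\|S^j\|_T}{\ell_*(T)}\lesssim L_j\sqrt{Na_j}+\big(L_jm^{\eta/4}+a_j^{-\theta}\kappa\big)\min\{1,Na_j\}.
$$
For $\theta\leq b\leq1/2$ we have $\sum_ja_j^{-b}\min\{1,Na_j\}\leq4N^b$, because the terms on either side of $a_j=1/N$ decay with ratio at most $1/2$. Summing over $j$ therefore gives a constant multiple of
$$
\sqrt N+N^{(1-\eta)/2}m^{\eta/4}+N^\theta\kappa.
$$
The middle term is at most $\sqrt N+m^{1/4}\lesssim\sqrt N+\kappa$.
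\end{proof}

\subsection{The product process}

In this section $X$ is as in Theorem \ref{thm:product}(1), $\kappa=\kappa_p(R)$, and constants may depend on $\eta$. Let $\nu=4+\eta$, fix $\gamma\in(1/\nu,1/4)$, and take $A$ and $b_k$ from Lemma \ref{lem:sparse}. Then $b_k\leq(Nk)^{1/4}$ for $k\leq N$. Define a norm on $\R^N$ by
$$
\|x\|_w=\max_{J\neq\emptyset}\frac{|P_Jx|}{b_{|J|}}.
$$
It is equivalent to $\max_ix_i^*(i/N)^\gamma$. In particular $|x|\leq\sqrt N\|x\|_w$ and $\|x\|_{\ell_4^N}\lesssim N^{1/4}\|x\|_w$.

The argument follows \cite{Men}, where each coordinate projection is split into its large and its small coordinates. We need to split the large ones further, because those responsible for the factor $\kappa$ are few.

\begin{Lemma}\label{lem:decomp}
Let $t\in S^{n-1}$, $z=\Gamma t$ and $r\geq1$. With probability at least $1-4e^{-r}$, the vector $z$ is a sum of disjointly supported vectors $z^1,z^2,z^3$ for which
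$$
|\operatorname{supp}z^1|\leq r/p,\qquad|\operatorname{supp}z^2|\lesssim r,\qquad|z^1|\lesssim\kappa\sqrt r,\qquad|z^2|\lesssim\sqrt r,\qquad\|z^3\|_w\lesssim1.
$$
\end{Lemma}

\begin{proof}
Let $j$ be the least integer in $[1,N]$ with $(\gamma\nu-1)j\log(eN/j)\geq r$, and let $j=N+1$ if there is none. Use the estimate $\Pr(z_i^*>x)\leq\big((eN/i)\Pr(|z_1|>x)\big)^i$, once with the $\nu$-th moment and once with the $p$-th. Outside an event of probability $2e^{-r}$,
\begin{equation}\label{eq:order}
z_i^*\leq2\sqrt\nu\,(eN/i)^\gamma\ \ (i\geq j),\qquad z_i^*\leq2e\sqrt p\,(eN/i)^{1/p}\ \ (i\geq r/p).
\end{equation}
If $\zeta_i$ are independent and $\E e^{\zeta_i^2}\leq2$, then
$$
\Pr\Big(\sum_{i<j}(\zeta_i^*)^2>x\Big)\leq\binom N{j-1}2^{j-1}e^{-x}\leq e^{cr-x}.
$$
By \eqref{eq:psi2}, this applies to suitable constant multiples of $z_i/\kappa$ and of $\bar z_i=z_i\one_{\{|z_i|\leq2e^2\sqrt p\}}$. So outside another event of probability $2e^{-r}$,
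$$
\sum_{i<j}(z_i^*)^2\lesssim\kappa^2r,\qquad\sum_{i<j}(\bar z_i^*)^2\lesssim r.
$$

Order the coordinates by decreasing absolute value. Let $z^1$ consist of those of rank $i<\min\{j,r/p\}$. Let $z^2$ consist of the other coordinates of rank $i<j$ whose absolute value is at most $2e^2\sqrt p$, and let $z^3$ be the rest.

Only the bound on $z^3$ remains to be checked. If a coordinate of $z^3$ has rank $i\geq j$ in $z$, it is $\lesssim(N/i)^\gamma$ by \eqref{eq:order}. If its rank is $i<j$, then $i\geq r/p$ and $z_i^*>2e^2\sqrt p$, so \eqref{eq:order} forces $p<\log(eN/i)$. In that case
$$
z_i^*\leq2e\sqrt{\log(eN/i)}\,(eN/i)^{1/\nu}\lesssim(N/i)^\gamma.
$$
\end{proof}

We also need an estimate for Bernoulli sums. Fix $x,v',v''\in\R^N$ with $\|x\|_w\lesssim1$, and let $r\geq1$. With probability at least $1-4e^{-r}$,
\begin{equation}\label{eq:bernoulli}
\Big|\sum_{i=1}^N\eps_ix_i(v_i'+v_i'')\Big|\lesssim(Nr)^{1/4}|v'|+\sqrt{Nr}\,\|v''\|_w.
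\end{equation}
The term with $v''$ is bounded by Hoeffding's inequality and the $\ell_4^N$ estimate above. For $v'$, apply the Cauchy--Schwarz inequality on the $\min\{\lceil r\rceil,N\}$ largest coordinates of $x$. The remaining coordinates of $x$ are $\lesssim(N/r)^{1/4}$, and Hoeffding's inequality applies to them.

\begin{proof}[Proof of Theorem \ref{thm:product}(1)]
Write $d,\ell$ for $d_2(T),\ell_*(T)$, and $d',\ell'$ for the same parameters of $T'$. By symmetrization it is enough to bound the expectation of
$$
\mathcal Q=\sup_{t,t'}\Big|\sum_i\eps_i(\Gamma t)_i(\Gamma t')_i\Big|.
$$
Apply Lemma \ref{lem:chain} to both sets. Then
\begin{equation}\label{eq:telescope}
t\otimes t'=\sum_{s\geq0}\big(\Delta_st\otimes\pi_st'+\pi_{s-1}t\otimes\Delta_st'\big).
\end{equation}

Fix $u\geq8$, and at level $s$ put $r=u2^s$. Apply Lemma \ref{lem:decomp} with this $r$ to the direction of every vector in the $s$-th term of \eqref{eq:telescope}. Then, conditionally on $\Gamma$, apply \eqref{eq:bernoulli} to the triples specified below. At level $s$ there are at most $c\,2^{2^{s+2}}$ such conditions, so all of them hold with probability at least $1-ce^{-u/2}$.

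Consider the first half of the $s$-th term. Let $z=\Gamma\Delta_st/|\Delta_st|$, $v=\Gamma\pi_st'$ and $E_s=|\sum_i\eps_iz_iv_i|$. We bound $E_s$ in two ways.

\emph{First bound.} Adding the decompositions of $\Gamma\Delta_jt'$ for $j\leq s$ gives $v=v'+v''$, with $|v'|\lesssim\kappa\sqrt u\,\ell'$ and $\|v''\|_w\lesssim d'$. Let $k\leq r/p$ be the size of the support of $z^1$. By Lemma \ref{lem:sparse},
$$
\sum_i|z_i^1v_i''|\lesssim A(R+b_k)b_k\,d'\leq A\sqrt r\big(\sqrt m\,N^\gamma+\sqrt N\big)d'.
$$
Young's inequality and $\gamma<1/4$ give $\sqrt m\,N^\gamma\leq\sqrt N+m^{1/(2-4\gamma)}\lesssim\sqrt N+\kappa^2$. Furthermore,
$$
|z^1+z^2|\,|v'|\lesssim\kappa^2\sqrt{ur}\,\ell',\qquad|z^2|\,|v''|\lesssim\sqrt{Nr}\,d'.
$$
Use \eqref{eq:bernoulli} for $(z^3,v',v'')$, and recall that $d'\lesssim\ell'$. We obtain
$$
E_s\lesssim uA\Big(2^{s/2}\big(\sqrt N d'+\kappa^2\ell'\big)+2^{s/4}N^{1/4}\kappa\ell'\Big).
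$$
By the Cauchy--Schwarz inequality, $\sum_s2^{s/4}|\Delta_st|\lesssim\sqrt{d\ell}$. Also $N^{1/4}\kappa\sqrt{d\ell}\leq\sqrt Nd+\kappa^2\ell$. Therefore
$$
\sum_s|\Delta_st|E_s\lesssim uA\big(\sqrt N(d\ell'+d'\ell)+\kappa^2\ell\ell'\big).
$$

\emph{Second bound.} Now decompose $v$ itself at level $r$, and put $v'=v^1+v^2$ and $v''=v^3$. The supports of $z^1+z^2$ and $v'$ have $\lesssim r$ elements, so Lemma \ref{lem:sparse} gives
$$
|z^1+z^2|\lesssim A\big(R+(Nr)^{1/4}\big),\qquad|v'|\lesssim A\big(R+(Nr)^{1/4}\big)d'.
$$
On the support of $z^1+z^2$, the Euclidean norm of $v''$ is $\lesssim(Nr)^{1/4}d'$. Together with \eqref{eq:bernoulli} for $(z^3,v',v'')$, this gives $E_s\lesssim A^2(R^2+\sqrt{Nr})d'$. Hence
$$
\sum_s|\Delta_st|E_s\lesssim uA^2\big(R^2dd'+\sqrt N d'\ell\big).
$$

The second half of each term in \eqref{eq:telescope} is bounded in the same way, with the roles of $T$ and $T'$ exchanged. Integrating the tail in $u$, the $L_2$ norm of $\mathcal Q/A^2$ is at most a constant times the asserted bound. Since $\E A^4\lesssim1$, the same holds for $\E\mathcal Q$.
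\end{proof}

\subsection{Signs with limited independence}

Both lower bounds come from a distribution on the cube that has the low moments of the uniform measure but a small support. Such distributions are standard in derandomization; see, for example, \cite{KM}.

\begin{Lemma}\label{lem:design}
For $2\leq p\leq n$ there is a symmetric isotropic vector $Z\in\{-1,1\}^n$ that is subgaussian up to level $p$ and for which $T_0=n^{-1/2}\operatorname{supp}Z$ satisfies $\ell_*(T_0)\lesssim\sqrt n/\kappa_{n,p}$.
\end{Lemma}

\begin{proof}
Let $k=\min\{n,2\lceil p/2\rceil\}$. The map $x\mapsto(\prod_{i\in I}x_i)_{1\leq|I|\leq k}$ has mean zero on the cube. By Carath\'eodory's theorem, it also has mean zero under a probability measure supported on at most $\sum_{j\leq k}\binom nj\leq(en/k)^k$ vertices. Let $Z$ be a vector with this law, multiplied by an independent random sign.

The moments of $Z$ of degree at most $2\lceil p/2\rceil$ are those of the uniform measure. For $1\leq r\leq p$ and $r'=2\lceil r/2\rceil\leq2r$, Khintchine's inequality gives
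$$
\|\inr{Z,t}\|_{L_r}\leq\big((r'-1)!!\big)^{1/r'}|t|\leq\sqrt{r'/2}\,|t|\leq\sqrt r\,|t|.
$$
Finally, $\ell_*(T_0)\lesssim\sqrt{\log|T_0|}\lesssim\sqrt{p\log(en/p)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi-lower}]
It is enough to realize each of the two terms separately. For $\sqrt N$, take $X=Z$, $\xi=1$ and $T=\{e_1\}$.

For the other term, let $B$ be an event of probability $1/N$ that is independent of $Z$. Let $\zeta=N^{1/\rho}$ on $B$ and $\zeta=1$ elsewhere, so that $1\leq\|\zeta\|_{L_2}\leq\|\zeta\|_{L_\rho}\leq2$. Then $X=\zeta Z/\|\zeta\|_{L_2}$ and $\xi=N^{1/q}\one_B$ have the required properties, and $\E\xi X=0$. With probability at least $1/e$, exactly one of the $N$ copies of $B$ occurs. Since $\|Z\|_{T_0}=\sqrt n$ always, on this event
$$
\mathcal M_N(T_0)\geq\tfrac12N^{1/q+1/\rho}\sqrt n\gtrsim N^{1/q+1/\rho}\kappa_{n,p}\,\ell_*(T_0).
$$
\end{proof}

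\begin{proof}[Proof of Theorem \ref{thm:product}(2)]
Take $X=Z$ and $T=aT_0\cup B_2^D$. Here $B_2^D$ is the unit ball of the first $D$ coordinates and $a^2=\min\{1,\kappa_{n,p}^2D/n\}$. Then $d_2(T)=1$ and $\ell_*(T)\sim\sqrt D$.

At the random point $t=aX_1/\sqrt n\in T$, the sum $\sum_i(\inr{X_i,t}^2-|t|^2)$ has expectation $a^2(n-1)\gtrsim\min\{\kappa_{n,p}^2D,n\}$.

Next, compare the values of the process at the two points $(e_1\pm y)/\sqrt2$, where $y$ is a unit vector supported on $\{2,\dots,D\}$. Their difference is $2\sum_iX_{i1}\inr{X_i,y}$. So the supremum is at least
$$
\sup_y\Big|\sum_{i=1}^NX_{i1}\inr{X_i,y}\Big|\geq\frac1{\sqrt{D-1}}\sum_{j=2}^D\Big|\sum_{i=1}^NX_{i1}X_{ij}\Big|.
$$
Each inner sum is a sum of $N$ independent symmetric signs. The expectation is therefore $\gtrsim\sqrt{ND}$.
\end{proof}

We finish with the two examples announced in the introduction.

\begin{Remark}
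Theorem \ref{thm:multi} fails for $p=2$, even when $q=\rho=\infty$. Let $X$ be uniform on $\{\pm\sqrt n\,e_j\}$, let $\xi=1$ and $N=\lceil n/\log n\rceil$, and let $T$ be the set of unit vectors with at most $N$ nonzero coordinates. Then $\ell_*(T)\lesssim\sqrt{N\log\log n}$. On the other hand, $\E\mathcal M_N(T)=\E|\sum_iX_i|\gtrsim\sqrt{Nn}$ by the Khintchine--Kahane inequality. The ratio is $\gtrsim\sqrt{n/\log\log n}$, whereas $\sqrt N+\kappa_{n,2}\sim\sqrt{n/\log n}$.
\end{Remark}

\begin{Remark}
The passage from $\sqrt N\kappa_p(R)$ to $\sqrt N+\kappa_p(R)$ is not possible for general classes. Let $p\geq2$ and $R^2=pm$ with $m\geq1$. Let $f$ be symmetric, with $|f|=R$ with probability $a=(em)^{-p}$ and $|f|=1$ otherwise. For $1\leq r\leq p$ we have $\|f\|_{L_r}\leq1+\sqrt p\,e^{-p/r}\leq2\sqrt r$.

Let $F$ consist of $\lceil(2/a)^N\rceil$ independent copies of $f$. All $f,h\in F\cup\{0\}$ satisfy
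$$
\|f-h\|_{(p)}\lesssim\|f-h\|_{L_2},\qquad\|f-h\|_{L_\infty}\lesssim R\|f-h\|_{L_2},
$$
and the gaussian mean width of $F$ is $\lesssim\sqrt{Np\log(em)}$. With probability at least $1-1/e$, some member of $F$ takes the value $R$ at all $N$ sample points. The expected supremum of the empirical process is thus $\gtrsim NR$, which exceeds the mean width by a factor $\gtrsim\sqrt N\kappa_p(R)$. Under these two assumptions on the increments alone, the estimate given by $\tilde\Lambda$ is therefore optimal for every $N$.
\end{Remark}

\end{document}
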